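# The exact truncation threshold for FDR control by the synthetic data filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The synthetic data (SD) filter of Sun, Bi and Liu validates candidate change-points by comparing real and synthetic CUSUM scans, after discarding $\underline s$ splits at each end of every interval. Its false discovery rate (FDR) guarantee requires $\underline s$ to exceed the seventh power of a logarithm. This study finds the exact requirement for the $\ell_\infty$ norm. Consider $2n$ observations in dimension $d$, at most $m$ intervals of polynomial length, and nondegenerate sub-exponential noise with absolute skewness at most $\kappa>0$. Let $L=\log(md)$ satisfy $\log\log n\ll L=n^{o(1)}$, and put

$$s^*=\frac{2\kappa^2L^3}{9(\log\log n)^2}.$$

If $\underline s\ge(1+\varepsilon)s^*$, the FDR is asymptotically controlled, however the candidates are chosen from the training half. The constant $2/9$ is optimal. For $m\to\infty$ and $L\ll\underline s\le(1-\varepsilon)s^*$, an example with bounded noise drives the FDR of the unweighted filter to one, even when $d=1$. If $\log m=o(\log d)$, the filter with side information fails as well, and for Bernoulli noise with $\kappa\le\sqrt2$ both versions then fail for every $1\le\underline s\le(1-\varepsilon)s^*$. Gaussian noise needs no truncation.

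## Introduction

Change-point detectors often return too many candidates, and several methods prune the list while controlling the FDR. Chen et al. [1] detect on the odd-indexed observations and validate on the even-indexed ones. Wei et al. [2] combine the same split with permutation p-values. The SD filter of Sun et al. [3] compares the CUSUM scan of the even part with one Gaussian multiplier copy generated from the odd part, and then applies the knockoff+ threshold [4]. As in the bootstrap test of Yu & Chen [5], the scans omit the $\underline s$ splits nearest each endpoint. A change in the omitted zone cannot be scanned at its own location, so it is natural to ask how small $\underline s$ can be. The theorems in [3] require $\underline s\gg\log^7(\hat K_n\bar nd^2)$, where $\hat K_n$ is the number of candidates and $\bar n$ is the longest interval length. The simulations use $\underline s$ between 10 and 30.

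The exponent seven is that of the high-dimensional central limit theorem in [6]. For a single sum, Chernozhukov et al. [7] have since reached the exponent three, and Chernozhukov & Chetverikov [8] obtained the corresponding relative error bounds. Skewness prevents any smaller exponent [9]. Liu & Shao [10] found the same barrier for FDR control with normally calibrated $t$-tests. For scans, the closest work is Kabluchko & Wang [11], who showed how the noise law decides which window lengths dominate a multiscale maximum. These results suggest the condition $\underline s\gg L^3$, where $L=\log(md)$.

This study shows that the SD filter remains valid below that barrier, and locates the point where it breaks down. For the $\ell_\infty$ norm, under the moment and spacing conditions of [3] and for $\log\log n\ll L=n^{o(1)}$, the critical truncation is

$$s^*(L)=\frac{2\kappa^2L^3}{9(\log\log n)^2}.\tag{1}$$

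Above it the FDR is controlled, and just below it the FDR can tend to one.

The formula has a simple heuristic reading. The filter is sensitive to exceedances of levels up to $x\approx\sqrt{2L}$. At the shortest split, skewness multiplies the chance of such an exceedance by about $\exp\{\kappa x^3/(6\sqrt{\underline s})\}$, and the synthetic data do not reproduce this factor. As in the Darling–Erdős theorem [12], however, the scan also contains of order $\log n$ Gaussian scales that contribute equally. The two effects balance when the factor equals $\log n$, which gives Eq. (1).

The main difficulty is that the filter uses the difference of two maxima. In low dimensions, the relevant tail of this difference involves a large deviation in the lower tail of one maximum. The endpoint effect must therefore be controlled in relative terms in both tails.

## The truncation problem for the SD filter

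Let $\mathbf z_1,\dots,\mathbf z_{2n}\in\mathbb R^d$ be independent, with a law that is constant between change-points. They may be raw observations or scores at a deterministic reference value. Write $\boldsymbol\zeta_i=\mathbf z_i-E\mathbf z_i$. The odd part $\mathcal Z^O$ consists of $X_i=\mathbf z_{2i-1}$, and the even part consists of $Y_i=\mathbf z_{2i}$.

A detector applied to $\mathcal Z^O$ returns $\hat K_n$ candidates. The midpoints between them define disjoint intervals $G_1,\dots,G_{\hat K_n}\subseteq\{1,\dots,n\}$, called cells.

**Definition 2.1 (Null cell).** *The cell $G_k$ is null if all $X_i$ and $Y_i$ with $i\in G_k$ have the same law. The set of null indices is $\mathcal I_0$.*

### Real and synthetic scans

Relabel a cell as $\{1,\dots,N\}$ and define

$$a_{is}=\sqrt{\frac{N-s}{Ns}}\quad(i\le s),\qquad a_{is}=-\sqrt{\frac{s}{N(N-s)}}\quad(i>s).$$

The real and synthetic CUSUM statistics are

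$$\mathbf c(s)=\sum_i a_{is}Y_i,\qquad \tilde{\mathbf c}(s)=\sum_i a_{is}\xi_i(X_i-\bar X_{is}).$$

Here $\bar X_{is}$ is the mean of the odd observations of the cell on the same side of the split $s$ as $i$. The multipliers $\xi_i$ are standard normal and independent across indices, across cells and of the data. For cell $k$, let

$$T_k=\max_{\underline s\le s\le N-\underline s}\|\mathbf c(s)\|_\infty,\qquad \tilde T_k=\max_{\underline s\le s\le N-\underline s}\|\tilde{\mathbf c}(s)\|_\infty,\qquad \Delta_k=T_k-\tilde T_k.$$

Thus $\underline s=1$ means no truncation. When $d=1$, all the $\ell_q$ versions in [3] coincide with this one.

### Selection rule

Let $W_k=w_k\Delta_k$, where $w_k\ge0$ is a function of $\mathcal Z^O$. Two choices appear in [3]. The *unweighted* filter has $w_k=1$. The filter with *side information* has $w_k=T_k^O$, the real scan computed on the odd part.

Put $N^+(t)=\#\{k:W_k\ge t\}$ and $N^-(t)=\#\{k:W_k\le-t\}$. For a fixed level $\alpha\in(0,1)$, call $t>0$ *feasible* if $1+N^-(t)\le\alpha N^+(t)$. The selected set $\mathcal T$ consists of those $k$ with $W_k\ge t$ for some feasible $t$. Finally,

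$$\mathrm{FDP}=\frac{|\mathcal T\cap\mathcal I_0|}{|\mathcal T|\vee1},\qquad \mathrm{FDR}=E(\mathrm{FDP}).$$

## Theoretical results

### FDR control above the threshold

The quantities $d$, $m$ and $\underline s$ are deterministic and may depend on $n$. The constants $\underline b,\bar b,\eta>0$, $\kappa\ge0$ and $\varepsilon\in(0,1)$ are fixed.

**Condition 3.1 (Moments and tails).** *For all $i$ and all unit vectors $v$, $E(v^\top\boldsymbol\zeta_i)^2\ge\underline b$ and $\|v^\top\boldsymbol\zeta_i\|_{\psi_1}\le\bar b$. For all $i,j$, $|E\zeta_{ij}^3|\le\kappa(E\zeta_{ij}^2)^{3/2}$.*

**Condition 3.2 (Cells).** *There are at most $m\le n$ cells, and each has length at least $\max(n^\eta,2\underline s)$.*

**Condition 3.3 (Growth).** *$L=\log(md)$ satisfies $L/\log\log n\to\infty$ and $L=n^{o(1)}$.*

Condition 3.1 is the moment condition of [3], with a name given to the skewness bound. It allows dependent coordinates with unequal variances. Condition 3.2 corresponds to the spacing condition in [3], and no accuracy is required of the detector. Condition 3.3 covers fixed $d$ with polynomially many candidates, as well as dimensions up to $\exp(n^{o(1)})$.

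**Lemma 3.1.** *Assume Conditions 3.1–3.3 and one of the following:*

*(a) $\kappa>0$ and $\underline s\ge(1+\varepsilon)s^*(L)$;*

*(b) $\kappa=0$ and $\underline s\ge C_0L^2/\log\log n$, where $C_0=C_0(\underline b,\bar b)$ is a sufficiently large constant;*

*(c) the observations are Gaussian and $\underline s\ge1$.*

*Then there is a deterministic sequence $\epsilon_n\to0$ such that, for large $n$ and with probability at least $1-n^{-3}$,*

$$\Pr(\Delta_k\ge t\mid\mathcal Z^O)\le(1+\epsilon_n)\Pr(\Delta_k\le-t\mid\mathcal Z^O)+\epsilon_n/m\quad\text{for all }k\in\mathcal I_0,\ t>0.$$

This one-sided relative bound takes the place of the Kolmogorov bound in [3, Lemma 3.1]. It yields the main positive result.

**Theorem 3.1.** *Under the assumptions of Lemma 3.1, for any nonnegative weights computed from $\mathcal Z^O$,*

$$E(\mathrm{FDP}\mid\mathcal Z^O)\le\alpha(1+2\epsilon_n)$$

*with probability at least $1-n^{-3}$ for large $n$. In particular, $\limsup\mathrm{FDR}\le\alpha$.*

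Truncation is motivated in [3] by the unreliability of covariance estimates from short segments. Case (c) shows that this unreliability does not by itself threaten asymptotic FDR control.

### Failure below the threshold

**Example 3.1.** *There are no change-points. The entries $z_{ij}$ are i.i.d. from a fixed bounded law with mean zero, variance one and third moment $\kappa>0$. There are $m$ deterministic cells of a common length $N\ge n^\eta$.*

Equally spaced candidates produce such cells, and Condition 3.1 holds by Hoeffding's lemma. Every discovery in this example is false.

**Theorem 3.2 (Many candidates).** *In Example 3.1, assume Condition 3.3, $m\to\infty$, $\underline s/L\to\infty$ and $\underline s\le(1-\varepsilon)s^*(L)$. Then the unweighted filter has $\mathrm{FDR}\to1$.*

Since $\mathrm{FDP}\le1$, the conditional FDR also tends to one in probability. The constant in Theorem 3.1(a) is therefore optimal for every $\kappa>0$, in fixed and in growing dimension. When the dimension drives the failure, no positive weighting can repair it.

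**Theorem 3.3 (Many coordinates).** *In Example 3.1, let $m\ge1/\alpha$, $\log d/\log\log n\to\infty$, $\log d=n^{o(1)}$ and $1\le\underline s\le(1-\varepsilon)s^*(\log d)$. Assume either that $\underline s/\log d\to\infty$, or that the law is standardized Bernoulli with $\kappa\le\sqrt2$. Then $\mathrm{FDR}\to1$ for any positive weights, and also for the side-information weights.*

Theorems 3.1 and 3.3 together give a dichotomy.

**Corollary 3.1.** *In Example 3.1 with standardized Bernoulli noise and $\kappa\le\sqrt2$, assume Condition 3.3, $m\ge1/\alpha$ and $\log m=o(\log d)$. Both versions of the SD filter satisfy*

$$\mathrm{FDR}\to1\ \text{ if }1\le\underline s\le(1-\varepsilon)s^*(L),\qquad \limsup\mathrm{FDR}\le\alpha\ \text{ if }(1+\varepsilon)s^*(L)\le\underline s\le N/2.$$

The last result shows that vanishing Kolmogorov distance, even uniformly over cells, does not by itself justify the filter.

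**Corollary 3.2.** *In Example 3.1, take $d=1$, $m\sim\sqrt n$ and $\underline s=\lceil\log^2n\rceil$. Then the unweighted filter has $\mathrm{FDR}\to1$, although*

$$\max_k\sup_y\big|\Pr(T_k\le y\mid\mathcal Z^O)-\Pr(\tilde T_k\le y\mid\mathcal Z^O)\big|\to0\quad\text{in probability}.$$

## Proofs

Throughout, $n$ is large, and $c,C$ are positive constants depending only on the fixed parameters and, in Example 3.1, on the law. Put

$$\ell=\log(nd),\qquad\delta=\ell^{-2},\qquad s_1=\lceil\ell^{40}\rceil,\qquad J=\log n/\log\ell.$$

Then $L\le\ell$, $s_1=n^{o(1)}$ and $J\to\infty$. The notation $p\preceq p'$ means $p\le(1+o(1))p'+Cn^{-3}$, uniformly in all free variables. Note that $n^{-3}$ and $e^{-3L}$ are both $o(1/m)$.

Four standard facts are used. Let $Z$ be a centered Gaussian vector in $\mathbb R^p$, let $K,K'$ be symmetric convex sets, and let $F_Z$ be the distribution function of $\|Z\|_\infty$.

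- Anderson's inequality [13]: $\Pr(Z+v\in K)\le\Pr(Z\in K)$ for every $v$.
- The Gaussian correlation inequality [14]: $\Pr(Z\in K\cap K')\ge\Pr(Z\in K)\Pr(Z\in K')$.
- Ehrhard's inequality [15]: $\Phi^{-1}\circ F_Z$ is concave on $(0,\infty)$, and hence so is $\log F_Z$.
- Nazarov's inequality [6, Lemma A.1]: if all coordinate variances are at least $c$, then $F_Z$ is Lipschitz with constant $C\sqrt{\log(2p)}$.

### From tail bounds to the FDR

The first lemma adapts the leave-one-out argument of Barber et al. [16]. See Li & Zhang [17] for closely related statements.

**Lemma 4.1.** *Let $W_1,\dots,W_K$ be independent. Suppose that $\Pr(W_k\ge t)\le\rho_1\Pr(W_k\le-t)+\rho_2$ for every null $k$ and every $t>0$. Then $\mathrm{FDR}\le\alpha(\rho_1+K\rho_2)$.*

*Proof.* Let $N^\pm_{-k}$ be the counts without index $k$, and define

$$\mathcal F_k=\{t>0:1+N^-_{-k}(t)\le\alpha(1+N^+_{-k}(t))\},\qquad U_k=\bigcup_{t\in\mathcal F_k}[t,\infty).$$

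Let $R_k=\max_{t\in\mathcal F_k}\{1+N^+_{-k}(t)\}$, with $R_k=\infty$ if $\mathcal F_k$ is empty. Then $R_k\ge1/\alpha$, and $(U_k,R_k)$ is independent of $W_k$. Index $k$ is selected exactly when $W_k\in U_k$, in which case $|\mathcal T|=R_k$. The hypothesis extends to open half-lines by taking limits, so

$$\mathrm{FDR}\le\rho_1E\sum_k\frac{1\{-W_k\in U_k\}}{R_k}+\alpha K\rho_2.$$

Suppose that $\mathcal J=\{k:-W_k\in U_k\}$ is nonempty. For $t\le-W_k$, membership of $t$ in $\mathcal F_k$ means $N^-(t)\le\alpha(1+N^+(t))$, a condition that does not involve $k$. Choose such a $t$ for each $k\in\mathcal J$, and let $t'$ be the smallest choice. Then $t'\in\mathcal F_k$ and $R_k\ge1+N^+(t')$ for every $k\in\mathcal J$. Also $|\mathcal J|\le N^-(t')\le\alpha(1+N^+(t'))$. The sum is therefore at most $\alpha$. ∎

### Interior splits

Let $\mathcal E^O$ be the following event: for every interval $I\subseteq\{1,\dots,n\}$ and all $j,j'$, the sums of $\zeta_{ij}$ and of $\zeta_{ij}\zeta_{ij'}-E\zeta_{ij}\zeta_{ij'}$ over the odd observations indexed by $I$ are at most $\ell^3|I|^{1/2}$ in absolute value. Define $\mathcal E^E$ likewise for the even part.

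By the Marcinkiewicz–Zygmund inequality, each sum has $L^p$ norm at most $Cp^{5/2}|I|^{1/2}$. Markov's inequality with $p=6\ell$ and a union bound show that each event has probability at least $1-n^{-3}$.

Until the end of the proof of Theorem 3.1, condition on an odd part in $\mathcal E^O$ and fix a null cell. All bounds are uniform in these choices. The covariance matrix $\Sigma$ of the cell has eigenvalues in $[c,C]$, and its diagonal entries are written $\sigma_j^2$. A *Gaussian scan* is the real scan with the $Y_i$ replaced by i.i.d. $N(0,\Sigma)$ vectors. A split is *interior* if $\min(s,N-s)\ge\max(s_1,\underline s)$. The other splits in the scan are *edge* splits.

**Lemma 4.2.** *Over any fixed nonempty set of interior splits, let $Z$ and $Z'$ be any two of the real, synthetic and Gaussian scan maxima. Then, for all $y$,*

$$\Pr(Z\ge y+\delta)\preceq\Pr(Z'>y-\delta),\qquad \Pr(Z\le y-\delta)\preceq\Pr(Z'<y+\delta).$$

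*Proof.* The argument is Lindeberg's method with a logistic smoother, as also used in [7], with all errors kept multiplicative. Let $\lambda=\ell^4$ and $g(x)=\sum_r\{e^{\lambda(x_r-y)}+e^{\lambda(-x_r-y)}\}$, where $r$ runs over pairs of a split and a coordinate. Then $g\le n^{-3}$ if $\|x\|_\infty\le y-\delta$, and $g\ge n^3$ if $\|x\|_\infty\ge y+\delta$. It suffices to show that, for $f=g/(1+g)$ and for $f=1/(1+g)$, the three expectations of $f$ agree up to a factor $1+o(1)$.

Both $\log g$ and $\log(1+g)$ are log-sum-exp functions. Consequently

$$\sum_{r_1,\dots,r_k}|\partial_{r_1\cdots r_k}f|\le C\lambda^kf\quad(k\le3),\qquad f(x+v)\le e^{2\lambda\|v\|_\infty}f(x).\tag{2}$$

*Real versus Gaussian.* Replace the centered observations by Gaussian vectors one at a time. Over interior splits,

$$a_i:=\max_s|a_{is}|\le\{s_1\vee\min(i,N+1-i)\}^{-1/2}.$$

The sup-norm of a centered observation has $\psi_1$ norm at most $C\ell$, and $\lambda\ell a_i=o(1)$. Let $U$ be the contribution of all observations other than the $i$th. By Taylor's formula and Eq. (2), the $i$th replacement changes the expectation by at most $C(\lambda\ell a_i)^3Ef(U)$. By Eq. (2) again, the expectations before and after the replacement are at least $Ef(U)/2$. The total change in $\log Ef$ is thus at most $C\lambda^3\ell^3s_1^{-1/2}=o(1)$.

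*Synthetic versus Gaussian.* Two splits divide the cell into at most three intervals $I$. On each, the two weights $a,a'$ and the two centering means are constant. Moreover $|a|\,|I|^{1/2}\le1$, $|a'|\,|I|^{1/2}\le1$ and $|a'|\le s_1^{-1/2}$. On $\mathcal E^O$, each centering mean is within $\ell^3s_1^{-1/2}$ of the true mean. Hence the covariance entries of the two Gaussian arrays differ by at most $C\ell^3s_1^{-1/2}$. Along the usual Gaussian interpolation, Eq. (2) bounds the derivative of $\log Ef$ by $C\lambda^2\ell^3s_1^{-1/2}=o(1)$. ∎

Write $T^{\rm in},\tilde T^{\rm in}$ for the maxima over interior splits, and $T^{\rm ed},\tilde T^{\rm ed}$ for those over edge splits. Let $A,B$ be independent copies of the interior Gaussian maximum, independent of everything else. Let $F$ be their distribution function, and put

$$\bar F=1-F,\qquad\Psi(t)=\Pr(A-B\ge t)=E\bar F(B+t).$$

By Nazarov's inequality, $F'/\bar F\le C\sqrt\ell$ below the median. By Ehrhard's inequality, the slope of $\Phi^{-1}\circ F$ above the median is at most its slope at the median, which is at most $C\sqrt\ell$. Thus $F'/\bar F\le C\ell$ as long as $\bar F\ge n^{-4}$. It follows that

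$$\bar F(x-C\delta)\preceq\bar F(x),\qquad\Psi(t-C\delta)\preceq\Psi(t).\tag{3}$$

Applying Lemma 4.2 to each of two independent maxima in turn now gives

$$\Pr(T^{\rm in}-\tilde T^{\rm in}\ge t)\preceq\Psi(t)\preceq\Pr(\tilde T^{\rm in}-T^{\rm in}\ge t).\tag{4}$$

This proves Lemma 3.1 when $\underline s\ge s_1$. From now on, $\underline s<s_1$.

### Crossing a square-root boundary

**Lemma 4.3.** *Let $S_s$ be a random walk whose steps have mean zero, variance one, $\psi_1$ norm at most $C$, and third moment at most $\kappa$ in absolute value.*

*(a) For $1\le x\le c\sqrt u$,*

$$\Pr\Big(\max_{u\le s\le2u}\frac{|S_s|}{\sqrt s}\ge x\Big)\le Cx\,e^{-x^2/2+\chi(x,u)},\qquad\chi(x,u)=\Big(1+\frac1x\Big)\frac{\kappa x^3}{6\sqrt u}+\frac{Cx^4}u.$$

*For Gaussian steps and for Brownian motion, this holds with $\chi=0$ for all $x\ge1$.*

*(b) Let the steps have a fixed bounded law with third moment $\kappa>0$, and fix $\beta\in(0,1/2)$. If $x\to\infty$ and $x^2/u\to0$, then*

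$$\Pr\Big(\max_{u\le s\le2u}\frac{S_s}{\sqrt s}>x\Big)\ge c\beta x\exp\Big\{-\frac{x^2}2+(1-\beta)\frac{\kappa x^3}{6\sqrt u}\Big\}.$$

*Proof.* The cumulant generating function of a step is $\varphi(\theta)=\theta^2/2+E(S_1^3)\theta^3/6+O(\theta^4)$ near zero.

(a) Cover $[u,2u]$ by $\lceil x\rceil$ windows $[v,(1+1/x)v]$ with $v\ge u$. On such a window, take $\theta=x/\sqrt v$. If $S_s\ge x\sqrt s$ there, then

$$\theta S_s-s\varphi(\theta)\ge\frac{x^2}2-\frac{x^2}2\big(\sqrt{s/v}-1\big)^2-\chi(x,u)\ge\frac{x^2}2-\frac18-\chi(x,u).$$

Apply the maximal inequality to the martingale $e^{\theta S_s-s\varphi(\theta)}$, and repeat for $-S_s$.

(b) Let $\tau$ be the first $s\ge u$ with $S_s>x\sqrt s$. Choose at least $c\beta x$ disjoint windows $I_v=\{s:|s-v|\le10v/x\}$ with $(1+\beta/2)u\le v\le(1+\beta)u$. They lie inside $(u+1,2u]$.

For each window, tilt the step law by the $\theta$ for which $\varphi'(\theta)=\mu:=x/\sqrt v$. Then $\theta\sim\mu$, and the tilted variance is at most two. By Kolmogorov's inequality, the event $\max_{s\le2v}|S_s-\mu s|\le3\sqrt v$ has tilted probability at least $1/2$.

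The gap $x\sqrt s-\mu s$ is at least $5\sqrt{v/2}$ for $u\le s\le v(1-10/x)$. It equals $-(5+o(1))\sqrt v$ at the last integer of $I_v$. The event above therefore forces $\tau\in I_v$. Since the overshoot is bounded, on $\{\tau\in I_v\}$ we have

$$\theta S_\tau-\tau\varphi(\theta)\le\frac{x^2}2+C-\tau\Big\{\varphi(\theta)-\frac{\theta^2}2\Big\}\le\frac{x^2}2+C-(1-\beta)\frac{\kappa x^3}{6\sqrt u}.$$

Undo the tilt at time $\tau$ and sum over the disjoint events $\{\tau\in I_v\}$. ∎

### Both tails of the Gaussian scan

Define

$$\Lambda(x)=x\log n\sum_{j=1}^de^{-x^2/(2\sigma_j^2)}.$$

For a large enough constant $C_*$ and all $x\ge C_*$, we have $cx\le-(\log\Lambda)'(x)\le Cx$.

**Lemma 4.4.** *For $x\ge C_*$, $\bar F(x)\le C\Lambda(x)$. The Gaussian maximum $A''$ over the splits with $s_1\le\min(s,N-s)\le s_1^2$ satisfies $\Pr(A''>x)\le C\Lambda(x)/J$. For $C_*\le x\le\ell$,*

$$F(x)\le\exp[-c\min\{J,\Lambda(x)\}].$$

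*Proof.* Comparing covariances shows that the Gaussian CUSUM has the law of $\mathbb B(u_s)/\sqrt{u_s}$. Here $u_s=Ns/(N-s)$, and $\mathbb B$ is a Brownian motion with covariance $\Sigma$. Lemma 4.3(a), summed over coordinates and dyadic time ranges, gives the first two bounds.

For the third, consider the time blocks $[v,vs_1]$ with $v=s_1^r$, $r\ge1$ and $vs_1\le N/2$. There are at least $cJ$ blocks, and within them successive $u_s$ are at most five apart. In each block, choose at least $cx^2\log\ell$ of the times $u_s$, written $v+t_k$, such that

$$t_k\ge v\ell^2,\qquad 1+x^{-2}\le t_{k+1}/t_k\le1+2x^{-2}.$$

Let $\mathbb B'(t)=\mathbb B(v+t)-\mathbb B(v)$ and $x'=x(1+\ell^{-2})$, and define

$$\mathcal N=\sum_{k,j}1\{\mathbb B_j'(t_k)>x'\sqrt{t_k}\}.$$

Given the path up to time $v$, Anderson's inequality bounds the probability that the scan stays at or below $x$ in the block by $\Pr(\mathcal N=0)$. Since $x'^2-x^2\le3$, we have $E\mathcal N\ge c\Lambda(x)/J$.

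To bound the second moment, take two events in the sum, with probabilities $p,p'$ and underlying correlation $\rho$. If $|\rho|\le x^{-2}$, bounding the bivariate normal density shows that their joint probability is at most $Cpp'$. For any $\rho$, considering the sum of the two standardized variables bounds it by $(p+p')e^{-cx^2(1-\rho)}$.

The correlations $r_{jj'}$ of $\Sigma$ satisfy $\sum_{j'}r_{jj'}^2\le C$ and $|r_{jj'}|\le1-c$ for $j\ne j'$. Also $|\rho|\le|r_{jj'}|e^{-c|k-k'|/x^2}$. Each $(k,j)$ therefore has at most $Cx^7$ partners with $|\rho|>x^{-2}$. Those with $j'=j$ and $|k-k'|\le x^2$ have $x^2(1-\rho)\ge c|k-k'|$, and the others have $1-\rho\ge c$. The sum of $e^{-cx^2(1-\rho)}$ over these partners is thus bounded.

Hence $E\mathcal N^2\le C\{E\mathcal N+(E\mathcal N)^2\}$, and $\Pr(\mathcal N>0)\ge c\min\{1,\Lambda(x)/J\}$. Multiplying over the blocks completes the proof. ∎

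In particular, $\bar F(x)\asymp\min\{1,\Lambda(x\vee C_*)\}$ for $x\le\ell$. Fix $x_1=C_1\sqrt L$, with $C_1\ge3$ large enough that $\Lambda(x_1)\le e^{-3L}$. Then

$$\bar F(x-v)\le Ce^{C\sqrt L\,v}\bar F(x)\qquad(x\le3x_1,\ v\ge0).\tag{5}$$

Let $R=\{L/\log(d\log n)\}^{1/2}$. By passing to subsequences, it suffices to treat two cases.

- **Case I:** $R$ is bounded. Put $h=\min(\sqrt J,\log\log n)$.
- **Case II:** $R\to\infty$. Then $\log d=o(L)$, so $\ell\le3\log n$ and $R\le\sqrt{\log n}$. Put $h=(\log n)^{3/5}$.

In both cases $h\to\infty$, $h=o(J)$ and $R\log h=o(h)$.

Define levels $C_*<y_0<x_0$ by $\Lambda(y_0)=h$ and $\Lambda(x_0)=c_0$, where the constant $c_0$ is small enough that $c\le\bar F(x_0)\le1/2$. Then

$$y_0^2\asymp x_0^2\asymp\log(d\log n),\qquad D:=x_0-y_0\le\frac{C\log h}{y_0},\qquad\sqrt L\,D=o(h).\tag{6}$$

The next lemma shows that values of $B$ below $y_0$ are negligible in relative terms.

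**Lemma 4.5.** *Uniformly in $t\le2x_1$, $\Pr(A-B\ge t,\ B\le y_0)=o(\Psi(t))$. For $t\ge x_1$, $\Psi(t)\le Ce^{-3L}$.*

*Proof.* Lemma 4.4 gives $F(y_0)\le e^{-ch}$. Since $\log F$ is concave and $F(x_0)\ge1/2$, we get $F(x_0-kD)\le(2e^{-ch})^k$ for $k\ge1$. By Eqs. (5) and (6), the probability is at most

$$\sum_{k\ge1}F(x_0-kD)\,\bar F(t+x_0-(k+1)D)\le C\bar F(t+x_0)\sum_{k\ge1}(2e^{-ch})^ke^{C\sqrt L(k+1)D}=o(\bar F(t+x_0)).$$

Finally, $\bar F(t+x_0)/2\le\Psi(t)\le\bar F(t)$. ∎

### Proof of Lemma 3.1 and Theorem 3.1

**Step 1: the real edge.** Let $V$ be the maximum of $\|S_s\|_\infty/\sqrt s$ over $\underline s\le s<s_1$, where $S_s$ sums the first $s$, or the last $s$, centered even observations of the cell. On $\mathcal E^E$,

$$|T^{\rm ed}-V|\le C\ell^3\sqrt{s_1/N}\le\delta.\tag{7}$$

Let $\bar z=(2L+8\log L+8\log\log n)^{1/2}$, so that $\bar z\sim\sqrt{2L}$. In cases (a) and (b) of Lemma 3.1, $\bar z^2=o(\underline s)$, and for some fixed $\gamma>0$,

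$$\chi(\bar z,\underline s)\le(1-2\gamma)\log\log n.\tag{8}$$

In case (a), this holds because $\kappa(2L)^{3/2}/(6\sqrt{s^*(L)})=\log\log n$ and $L^2/s^*(L)=o(\log\log n)$. In case (b), it follows from the choice of $C_0$. In case (c), take $\chi=0$.

Apply Lemma 4.3(a) to coordinate $j$ at the standardized level $\min(x/\sigma_j,\bar z)$, with $u=2^k\underline s<s_1$. There are at most $C\log\ell$ such ranges. Because $\chi(z,2^k\underline s)\le2^{-k/2}\chi(z,\underline s)$, at most $\log\log n$ of them have $\chi>1$. The coordinates with $x/\sigma_j>\bar z$ contribute $o(1/m)$ in total. For $x\ge C_*$, this yields

$$\Pr(V\ge x)\le C\Lambda(x)\Big\{\frac1J+\frac{\log\log n}{\log n}\,e^{\chi(\min(Cx,\bar z),\,\underline s)}\Big\}+o(1/m).\tag{9}$$

By Eq. (8), the expression in braces is at most $1/J+(\log n)^{-\gamma}$, which is $o(1/h)$ in Case I. In Case II, $y_0=o(\bar z)$, so for $x\le y_0$ the expression is at most $(\log n)^{-1+o(1)}=o(1/h)$. In both cases,

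$$\Pr(V\ge y_0-3\delta)=o(1).\tag{10}$$

Use Eq. (10) for $y_0\le x\le x_0$, Eq. (9) for $x_0\le x\le x_1$, and monotonicity beyond $x_1$. The result is

$$\Pr(V\ge x-3\delta)\le o(1)\bar F(x)+o(1/m)\quad\text{uniformly in }x\ge y_0.\tag{11}$$

For $x<y_0$, the left side is trivially at most $C\bar F(x)$.

**Step 2: the positive tail.** By Eq. (7), Lemma 4.2 and Eq. (11),

$$\begin{aligned}\Pr(T^{\rm ed}-\tilde T^{\rm in}\ge t)&\preceq\Pr(V\ge B+t-3\delta)\\&\le o(1)\Psi(t)+C\Pr(A-B\ge t,\ B\le y_0)+o(1/m).\end{aligned}$$

Since $\tilde T\ge\tilde T^{\rm in}$, Lemma 4.5 and Eq. (4) give

$$\Pr(\Delta\ge t)\le(1+o(1))\Psi(t)+o(1/m).\tag{12}$$

**Step 3: the negative tail.** Put $y=\tilde T^{\rm in}-t$, which is independent of the even part. Then

$$\Pr(\Delta\le-t)\ge\Pr(T^{\rm in}\le y)-\Pr(T^{\rm in}\le y<T^{\rm ed}).$$

The first term is bounded below by Eq. (4). It remains to show that the second is $o(1)\Psi(t)+o(1/m)$.

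On $\{y<y_0-2\delta\}$, two applications of Lemma 4.2 bound its contribution by

$$\Pr\{T^{\rm in}\le\min(y,y_0-2\delta)\}\preceq\Pr(A-B\ge t-4\delta,\ B\le y_0).$$

This has the required order by Lemma 4.5 and Eq. (3).

Now fix a value $y\ge y_0-2\delta$. Let $T'$ and $A'$ be the real and Gaussian maxima over $s_1^2\le s\le N-s_1^2$. Let $U$ be $T'$ computed after setting the first and last $s_1$ centered observations to zero. Then $U$ is independent of $V$, and $|U-T'|\le2\ell^3s_1^{-1/2}\le\delta$ on $\mathcal E^E$. Hence

$$\Pr(T^{\rm in}\le y<T^{\rm ed})\le\Pr(U\le y+\delta)\Pr(V\ge y_0-3\delta)+n^{-3}.$$

By Lemma 4.2, the Gaussian correlation inequality and Lemma 4.4,

$$\Pr(U\le y+\delta)\preceq\Pr(A'\le y+4\delta)\le\frac{F(y+4\delta)}{\Pr(A''\le y_0)}\le2F(y+4\delta).$$

Lemma 4.2 and Eq. (3) give $EF(\tilde T^{\rm in}-t+4\delta)\preceq\Psi(t)$. Averaging over $y$ and using Eq. (10) yields the required order. Therefore

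$$\Pr(\Delta\le-t)\ge(1-o(1))\Psi(t)-o(1/m).$$

Together with Eq. (12), this proves Lemma 3.1.

Given $\mathcal Z^O$, the weights are constants, and the $\Delta_k$ are independent because the cells are disjoint. Lemma 4.1 with $\rho_1=1+\epsilon_n$ and $\rho_2=\epsilon_n/m$ proves Theorem 3.1. ∎

### Proof of Theorem 3.2

Probabilities are now unconditional unless stated otherwise. The cells are deterministic, so $T$ and $\tilde T$ are independent and the $\Delta_k$ are i.i.d. Here $\Lambda(x)=dx\,e^{-x^2/2}\log n$ and $2\underline s<s_1$. Lemmas 4.2–4.5 and Eq. (7) remain available, since they do not use Eq. (8). Put

$$H=\frac{\kappa(2L)^{3/2}}{6\sqrt{\underline s}}\ge\frac{\log\log n}{\sqrt{1-\varepsilon}}.$$

Fix $\beta>0$ such that $\log\log n\le(1-4\beta)H$, and let $\nu=\beta H/\sqrt{2L}$. Since $\underline s/L\to\infty$,

$$H=o(L),\qquad L^2/\underline s=o(H),\qquad \delta+L^{3/2}/\underline s=o(\nu).$$

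**Step 1: the real scan is shifted upward.** Let $x\sim\sqrt{2L}$. By Lemma 4.3(b), the standardized walk of each coordinate exceeds $x+2\nu+\delta$ on $[\underline s,2\underline s]$ with probability at least

$$cx\,e^{-x^2/2+(1-3\beta-o(1))H}\ge x\,e^{-x^2/2}e^{\beta H/2}\log n.$$

The coordinates are independent, so Eq. (7) gives

$$\Pr(T>x+2\nu)\ge1-\exp\{-e^{\beta H/2}\Lambda(x)\}-n^{-3}\ge c\bar F(x)-n^{-3}.\tag{13}$$

**Step 2: the synthetic scan is not.** Consider one coordinate, with odd entries $X_i$, and a split $s<s_1$. The other end of the cell is symmetric. The synthetic CUSUM equals $\sqrt{1-s/N}\,\tilde S_s/\sqrt s$ plus a remainder, where

$$\tilde S_s=\sum_{i\le s}\xi_i(X_i-\bar X_s),\qquad\bar X_s=\frac1s\sum_{i\le s}X_i.$$

Given the odd part, the remainder is Gaussian with variance at most $Cs_1/N$. All these remainders are at most $\delta$ in absolute value, except with conditional probability $n^{-3}$.

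For $s\le s'$, the conditional covariance of $\tilde S_s$ and $\tilde S_{s'}$ is $v_s=\sum_{i\le s}(X_i-\bar X_s)^2$. Thus $\tilde S_s$ has independent Gaussian increments, and $\exp(\theta\tilde S_s-\theta^2v_s/2)$ is a martingale. For $s\le2u$,

$$v_s\le s+Q_u,\qquad Q_u=\max_{0\le r\le2u}\sum_{i\le r}(X_i^2-1).$$

The proof of Lemma 4.3(a) therefore applies conditionally, with $x^2Q_u/(2u)$ in place of $\chi$. By Doob's inequality and Hoeffding's lemma, $\exp\{x^2Q_u/(2u)\}$ has expectation at most $2e^{Cx^4/u}$. Let $M(x)$ be the average of these factors over coordinates, ends and dyadic ranges. For $C_*\le x\le x_1$,

$$\Pr(\tilde T^{\rm ed}\ge x\mid\mathcal Z^O)\le\frac{CM(x)\Lambda(x)}J+n^{-3},\qquad EM(x)\le2e^{Cx^4/\underline s}.\tag{14}$$

Two consequences follow. First, $x_1^4/\underline s=o(H)$. Combining Eq. (14) with Lemma 4.2 gives, for all $x$,

$$\Pr(\tilde T\ge x-2\delta)\le e^{o(H)}\{\bar F(x)+e^{-3L}\}+Cn^{-3}.\tag{15}$$

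Here the range $x<x_0$ is trivial, and the range $x>x_1$ follows by monotonicity.

Second, take $x=y_0+C_2y_0^3/\underline s$ with $C_2$ a large constant. Then $x\le y_0+\nu/2$ and $e^{Cx^4/\underline s}\Lambda(x)\le h$, so

$$\Pr(\tilde T^{\rm ed}>y_0+\nu/2)\le Ch/J+n^{-3}\to0.\tag{16}$$

With probability tending to one, the odd part lies in $\mathcal E^O$ and the conditional version of this probability is at most $1/2$. For such odd parts, apply the Gaussian correlation inequality to the edge and interior of the synthetic scan, and then apply Lemma 4.2. Averaging gives, for all $y$,

$$\Pr(\tilde T-\nu/2\le y)\ge\tfrac14\Pr(y_0\le B\le y)-Cn^{-3}.\tag{17}$$

**Step 3: a feasible threshold.** Choose $t_0>0$ with $\Psi(t_0)=(\log m)/m$, and put $t=t_0+\nu$. Since $\Psi(\bar z)\le\bar F(\bar z)=o(1/m)$, we have $t_0\le\bar z$. Since $\bar F(x_0+t_0)\le2\Psi(t_0)$, Lemma 4.4 gives $x_0+t_0\ge(1-o(1))\sqrt{2L}$. By Eq. (6), $D\le C\sqrt{\log\log n}=o(\sqrt L)$. Hence

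$$y_0+t_0\ge(1-o(1))\sqrt{2L}.\tag{18}$$

Apply Eq. (17) given $T$, then Eq. (13) given $B$, and finally Lemma 4.5:

$$\begin{aligned}\Pr(\Delta\ge t)&\ge\tfrac14\Pr(T\ge B+t_0+2\nu,\ B\ge y_0)-Cn^{-3}\\&\ge cE[\bar F(B+t_0);\ B\ge y_0,\ B+t_0\le\bar z]-Cn^{-3}\ge c\Psi(t_0).\end{aligned}$$

For the other tail, let $y_0+t_0\le x\le x_1$. Then $\Lambda(x)\le\log\log n\le H$. In Case I this follows from $x\ge y_0$, and in Case II from $x\ge x_0$, which holds by Eq. (18). Thus

$$\bar F(x+\nu)\le Ce^{-cH}\Lambda(x)\le CHe^{-cH}\bar F(x).$$

Lemma 4.5 now gives

$$\Psi(t)\le2E[\bar F(B+t_0+\nu);\ B\ge y_0]\le CHe^{-cH}\Psi(t_0)+Ce^{-3L}.$$

By $T\ge T^{\rm in}$, Lemma 4.2 and Eq. (15),

$$\Pr(\Delta\le-t)\le e^{o(H)}\{\Psi(t)+e^{-3L}\}+Cn^{-3}=o(\Psi(t_0)).$$

The counts $N^+(t)$ and $N^-(t)$ are binomial. The first has mean at least $c\log m$, and the second has mean $o(\log m)$. So $t$ is feasible with probability tending to one, and on that event $\mathrm{FDP}=1$. ∎

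### Proof of Theorem 3.3

It suffices to prove that $\Pr(\Delta>0)\to1$ for one cell. Indeed, $T^O$ has the law of $T$, so it is then positive with probability tending to one. For any of the stated weights, all but $o_P(m)$ of the $W_k$ are therefore positive. Since $m\ge1/\alpha$, the smallest positive $W_k$ is feasible with probability tending to one.

The claim for one cell does not involve $m$, so the preceding estimates may be used with $L=\log d$. By passing to subsequences, either $\underline s/L\to\infty$, or $\underline s\le C_3L$ and the law is Bernoulli with $\kappa\le\sqrt2$.

**Long truncation.** Suppose that $\underline s/L\to\infty$. Steps 1 and 2 of the last proof did not use $m\to\infty$, and now $x_0\sim\sqrt{2L}$. The first inequality in Eq. (13) gives $\Pr(T>x_0+2\nu)\to1$. Since $\nu\sqrt L\to\infty$, Eq. (16) and Lemmas 4.2 and 4.4 give $\Pr(\tilde T>x_0+\nu)\to0$.

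**Short truncation.** Suppose that $\underline s\le C_3L$. The Cramér rate function of the law is $\varphi^*(\mu)=\mu^2/2-\kappa\mu^3/6+O(\mu^4)$. Fix a small $\mu>0$ and a constant $K\ge C_3$ such that

$$\varphi^*(\mu)<1/K<\mu^2/2.$$

At $s=\lceil KL\rceil$, Cramér's theorem gives $d\Pr(S_s>\mu s)\to\infty$ for a one-coordinate walk $S_s$. By independence of the coordinates and Eq. (7), there is a fixed $\gamma>0$ with

$$\Pr\{T>(1+2\gamma)\sqrt{2L}\}\to1.\tag{19}$$

For the synthetic scan, let $p$ be the Bernoulli parameter and put $\varpi=2p(1-p)$. Then $\varpi=2/(4+\kappa^2)\ge1/3$. Comparing power series and using $(2k-1)!!\ge3^{k-1}$ gives

$$e^{\varphi(\theta)+\varphi(-\theta)}=1-\varpi+\varpi\cosh\big(\theta\sqrt{2/\varpi}\big)\le e^{\theta^2}.$$

Hence $E\varphi(\theta\xi)\le\theta^2/2$ for a standard normal $\xi$.

Since $\varphi''$ is bounded, the functions $u\mapsto\varphi(\theta u)/\theta^2$ have derivatives bounded by $C|u|$, uniformly in $\theta\ne0$. The empirical law of $(\xi_i-\bar\xi_s)_{i\le s}$ converges almost surely to $N(0,1)$ in quadratic Wasserstein distance. With probability tending to one, therefore,

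$$\sum_{i\le s}\varphi\{\theta(\xi_i-\bar\xi_s)\}\le(1+\gamma)s\theta^2/2\quad\text{for all }\theta\text{ and all }s\ge\sqrt L.$$

Now write $\tilde S_s=\sum_{i\le s}(\xi_i-\bar\xi_s)X_i$ and condition on such multipliers. Chernoff's bound gives

$$\Pr\{|\tilde S_s|/\sqrt s>(1+\gamma)\sqrt{2L}\mid\xi\}\le2e^{-(1+\gamma)L}.$$

There are at most $2ds_1=e^{(1+o(1))L}$ choices of end, coordinate and split, so the union bound tends to zero.

For $s<\sqrt L$, the Cauchy–Schwarz inequality bounds every $|\tilde S_s|/\sqrt s$ by $C(\sum_{i\le\sqrt L}\xi_i^2)^{1/2}=O_P(L^{1/4})$. The interior is covered by Lemmas 4.2 and 4.4. Thus $\tilde T\le(1+\gamma)\sqrt{2L}+\delta$ with probability tending to one, and Eq. (19) completes the proof. ∎

### Proof of the corollaries

Corollary 3.1 follows from Theorems 3.1 and 3.3, because $s^*(\log d)\sim s^*(L)$ when $\log m=o(\log d)$.

In Corollary 3.2, $L\sim(\log n)/2$, so Theorem 3.2 gives $\mathrm{FDR}\to1$. Here $y_0^2\asymp\log\log n$ and $\chi(y_0,\underline s)\to0$. Lemma 4.3(a) and Eq. (7) give $\Pr(T^{\rm ed}>y_0)\le Ch/J+n^{-3}\to0$.

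By Hoeffding's maximal inequality, with probability tending to one, $Q_u\le C\sqrt{u\log n}$ for all cells, ends and dyadic ranges. On this event $M(y_0)\le C$, and Eq. (14) gives $\Pr(\tilde T^{\rm ed}>y_0\mid\mathcal Z^O)\to0$ uniformly over cells. Since $F(y_0)\to0$, Lemma 4.2 and Nazarov's inequality show that both conditional distribution functions are uniformly within $o(1)$ of $F$. ∎

## Conclusions

For the $\ell_\infty$ norm and under Conditions 3.1–3.3, the truncation required by the SD filter with skewed noise can be reduced from a seventh power of a logarithm to $(1+\varepsilon)s^*(L)$. The constant in $s^*(L)$ cannot be lowered. In fixed dimension, the number of candidates alone is enough to break the unweighted filter below this threshold, even when the real and synthetic null laws merge in Kolmogorov distance.

The results are asymptotic and do not prescribe a finite-sample choice of $\underline s$. They do not cover finite $q$ with $d>1$, or $\log d$ growing as a power of $n$. When $\log m$ is not negligible relative to $\log d$, two questions remain open in general: whether side information lowers the threshold, and how the filter behaves for $\underline s=O(L)$.
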